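# The effect of site ordering on the bootstrap assessment of spatial trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for spatial trends are commonly calibrated by whitening the residuals with a Cholesky factor, centring them and resampling. A Cholesky factor depends on how the sites are numbered, and this work asks how much that can matter. For densely sampled data with a nugget, listing the sites in order of their responses is shown to multiply the bootstrap covariance by a constant that depends only on the distribution of the nugget. For a normal nugget the constant is 0.1842, whatever the design, the dimension, the trend and the fitted Matérn parameters. For log-concave nuggets and a class of covariances that includes the exponential model on a transect, sorting is asymptotically the worst of all $n!$ orderings. Finally, even with known covariance, a trend test that has the correct asymptotic level under every fixed ordering can reject a true model with probability tending to one once the data are sorted.

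*Keywords:* Spatial trends, Bootstrap algorithm, Cholesky decomposition, Ordering, Nugget effect

## 1 Introduction

Residuals from a spatial trend are correlated, so they cannot be resampled directly. Solow (1985) proposed to decorrelate them with the Cholesky factor of their covariance matrix, resample the result, and restore the correlation. This idea underlies the methods of Olea and Pardo-Igúzquiza (2011), Saha and Datta (2018) and Castillo-Páez et al. (2019). Meilán-Vila et al. (2020) used it to calibrate a goodness-of-fit test for a parametric trend, of the type introduced by Härdle and Mammen (1993). They studied the influence of the bandwidth, the range, the nugget and the variogram estimator.

The algorithm has one more input: the order of the rows of the data file. Spatial sites have no natural order, and the test statistic does not depend on one. An analyst therefore has no reason to hesitate before sorting the file, for instance to look at the largest concentrations. The question addressed here is whether this can change the conclusion of the test, and which order changes it most.

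Ordering has been studied for other purposes. Guinness (2018) showed that it affects the accuracy of sparse approximations to the Cholesky factor (see Datta, 2021, for a review), whereas the factor used here is exact. Data-dependent orders were used to reveal outliers by Kianifard and Swallow (1989) in regression and by Cerioli and Riani (1999) in kriging. Sen and Saha (2026) use sequential whitening for conformal prediction. We know of no earlier limit theorem for whitened spatial residuals in a data-dependent order, and of no result on the least favourable order.

The limit obtained below is a classical object. Subtracting from each member of a sorted independent sample the mean of its predecessors gives the mean residual life transform, up to a reflection. Its isometry property was used by Ritov and Wellner (1988) and Efron and Johnstone (1990), and its expectation is the cumulative residual entropy (Rao et al., 2004; Asadi and Zohrevand, 2007). The new results are that spatial whitening produces this same transform for arbitrary designs and estimated covariances, that no ordering does more damage than sorting under a sign condition, and that the level of the test can be lost completely.

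Section 2 describes the algorithm and states the results on sorted and least favourable orderings. Section 3 gives the consequences for the test, together with remedies. Limitations are discussed in Section 4, and all proofs are in the Appendix.

## 2 Resampling from ordered sites

Consider observations at fixed sites $\mathbf s_1,\dots,\mathbf s_n\in[0,1]^d$,
$$Z_i=m(\mathbf s_i)+\varepsilon_i,\qquad \varepsilon_i=Y_i+\eta_i,$$
where $m$ is the trend, $Y$ is the spatially correlated part of the error, and the nugget terms $\eta_i$ are i.i.d. and independent of $Y$. Let $\hat m$ be a fitted trend, $\hat\varepsilon$ the vector of residuals, and $\hat\Sigma$ a fitted covariance matrix.

For an ordering $\tau$, let $L_\tau$ be the Cholesky factor of $\hat\Sigma$ computed in that order, with rows and columns then returned to the original labels. Thus $L_\tau L_\tau'=\hat\Sigma$. The bootstrap errors are generated as follows.

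1. Compute $e^\tau=L_\tau^{-1}\hat\varepsilon$.
2. Centre the entries of $e^\tau$ and draw $e_1^*,\dots,e_n^*$ from them with replacement.
3. Put $\varepsilon^*=L_\tau e^*$.

The sum of squares $\|e^\tau\|^2=\hat\varepsilon'\hat\Sigma^{-1}\hat\varepsilon$ does not depend on $\tau$, but the sum of the entries does. Hence
$$\operatorname{Cov}^*(\varepsilon^*)=\Lambda_n(\tau)\,\frac{\hat\varepsilon'\hat\Sigma^{-1}\hat\varepsilon}{n}\,\hat\Sigma,\qquad \Lambda_n(\tau)=1-\frac{(\sum_i e_i^\tau)^2}{n\sum_i (e_i^\tau)^2}.\tag{1}$$
The ordering acts on the bootstrap covariance only through $\Lambda_n(\tau)\in[0,1]$. Multiplying $\hat\Sigma$ by a positive scalar changes neither $\Lambda_n$ nor $\varepsilon^*$. In this section the fitted nugget is therefore normalized to one, so that $\hat\Sigma=I+\hat C$.

### 2.1 Sorted data

Suppose that the sites are listed by increasing values of a key $k_i=\kappa_i+\zeta_i$, with a spatial part $\kappa_i$ and a site-specific part $\zeta_i$. Sorting by increasing response, denoted $\tau_\uparrow$, corresponds to $\kappa_i=m(\mathbf s_i)+Y_i$ and $\zeta_i=\eta_i$. Reversing both signs gives the decreasing order $\tau_\downarrow$. The key may also be another variable measured at the same sites.

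Write $A\preceq B$ if $B-A$ is positive semidefinite. The assumptions are as follows.

**(A1)** The pairs $(\eta_i,\zeta_i)$ are i.i.d., with a law not depending on $n$, and are independent of $\kappa$. Moreover $E\eta_1=0$, $E\eta_1^2=c_0\in(0,\infty)$, the distribution function $F$ of $\zeta_1$ is absolutely continuous, and $\sum_iE\kappa_i^2=O(n)$.

**(A2)** With probability tending to one, $\hat C=C_{\hat\theta}$ for a data-dependent $\hat\theta\in[0,1]^q$. The matrices $C_\theta$ are nonrandom, positive semidefinite and $q$ times continuously differentiable in $\theta$, with $\pm\partial^\alpha C_\theta\preceq bC_\theta$ for $|\alpha|\le q$. The constants $q$ and $b$ are fixed, and
$$D_n:=\log\det(I+C_0)=o(n).$$

**(A3)** Call a random vector $x$ *smooth* if $x'(I+C_0)^{-1}x=o_p(n)$. The vector $\hat\varepsilon-\eta$ is smooth, and so is $(\varphi(\kappa_i))_{i\le n}$ for every bounded Lipschitz function $\varphi$.

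Assumption (A2) says that kriging uses $o(n)$ effective degrees of freedom. Assumption (A3) says that it can follow everything except the nugget. The fitted covariance need not be correct or consistent. The next result shows that these conditions hold when sampling is dense relative to the range. The case $\ell_n=1$ is that of a fixed domain.

**Proposition 1.** *Let the sites be arbitrary and $1\le\ell_n=o(n^{1/d})$. Suppose that:*

- *$Y_i=Y(\ell_n\mathbf s_i)$ for a second-order stationary field $Y$ with continuous covariance;*
- *$m$ is Lipschitz, and the supremum norm and Lipschitz constant of $\hat m$ are $O_p(1)$;*
- *$\hat C_{ij}=\hat\sigma\rho(\hat a\ell_n(\mathbf s_i-\mathbf s_j))$, where $\rho$ is a fixed Matérn correlation (for example the exponential), and $(\hat\sigma,\hat a)$ lies in a fixed compact subset of $(0,\infty)^2$ with probability tending to one.*

*Then (A2) and (A3) hold whenever $\kappa_i=m_1(\mathbf s_i)+Y_1(\ell_n\mathbf s_i)$, with a function $m_1$ and a field $Y_1(\cdot)$ satisfying the conditions imposed on $m$ and $Y$. In particular they hold for $\tau_\uparrow$ and $\tau_\downarrow$.*

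**Theorem 1.** *Assume (A1)–(A3), and let $\tau$ be the order of increasing keys. Put $\mu(t)=E(\eta_1\mid\zeta_1<t)$, with $\mu(t)=0$ if $F(t)=0$. Then*
$$\frac1n\sum_{i=1}^n\big\{e_i^\tau-\eta_i+\mu(\zeta_i)\big\}^2\to_p0,$$
*and*
$$\Lambda_n(\tau)\to_p\lambda=1-\operatorname{Corr}^2\{\eta_1,\log F(\zeta_1)\}.$$

The mechanism is selection. In a sorted file each observation is predicted from those of its neighbours that are smaller, so the prediction errors are mostly positive. Centring removes their mean, which carries most of their sum of squares.

For a random shuffle, $\zeta_1$ is independent of $\eta_1$ and $\lambda=1$. Table 1 gives the limits for data sorted by the response.

**Table 1.** Limits of $\Lambda_n$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

| Nugget | Increasing order | Decreasing order |
|---|---|---|
| Normal | $1-(\int\phi^2/\Phi)^2\approx0.1842$ | the same |
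| Logistic | $1-\pi^2/12\approx0.1775$ | the same |
| Uniform | $1/4$ | the same |
| Centred exponential | $1-(\pi^2/6-1)^2\approx0.5841$ | $0$ |

With a normal nugget, sorting multiplies the bootstrap standard error of every linear statistic by about $0.43$, relative to a shuffle. Sorting by another variable also has an effect: if $(\eta_1,\zeta_1)$ is normal with correlation $r$, then $\lambda\approx1-0.8158\,r^2$.

### 2.2 The least favourable ordering

By the rearrangement inequality, no key in Theorem 1 gives a smaller limit than both $\tau_\uparrow$ and $\tau_\downarrow$. A general ordering has more freedom, since it can also exploit the positions of the sites and the kriging weights. Under the following conditions, this freedom gains nothing.

**(A4)** The matrix $\hat C$ is invertible, and its inverse has nonpositive off-diagonal entries and nonnegative row sums.

**(A5)** The nugget has a log-concave density.

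Assumption (A4) holds for the exponential model at any distinct sites on a line. Indeed, if $\rho_i$ is the correlation between the $i$th site and the next one, the inverse correlation matrix is tridiagonal. Its off-diagonal entries are $-\rho_i/(1-\rho_i^2)$, and its row sums are $(1+\rho_{i-1})^{-1}+(1+\rho_i)^{-1}-1$, with $\rho_0=\rho_n=0$. In any dimension, (A4) holds for conditional autoregressions whose precision is a graph Laplacian plus a positive diagonal. All the laws in Table 1 satisfy (A5).

**Theorem 2.** *Assume (A1)–(A5), with the response as key. Then*
$$\min_\tau\Lambda_n(\tau)=\min\{\Lambda_n(\tau_\uparrow),\Lambda_n(\tau_\downarrow)\}+o_p(1),$$
*where the minimum is over all $n!$ orderings. For a normal nugget it converges to $1-(\int\phi^2/\Phi)^2$.*

The proof rests on an inequality that holds for every sample size. Number the sites in any order, let $\hat C_{[k]}$ be the leading $k\times k$ block of $\hat C$, and put
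$$u_j=\sum_{k=j}^n\big\{\hat C_{[k]}(I+\hat C_{[k]})^{-1}\big\}_{kj}.\tag{2}$$
This is the total weight received by observation $j$ when the signal at each site $k$ is kriged from observations $1,\dots,k$.

**Proposition 2.** *Under (A4), all $u_j$ are nonnegative, and*
$$\frac1n\sum_{j=1}^n\varphi(u_j)\le\int_0^\infty\varphi(x)e^{-x}\,dx$$
*for every $\varphi\in C^1[0,\infty)$ whose derivative is nonnegative, nondecreasing and concave.*

## 3 The trend test in practice

Let $\mathbf k(\mathbf s)$ be the vector of Nadaraya–Watson weights at $\mathbf s$, for a kernel $K$ and bandwidth matrix $hI$. The statistic of Meilán-Vila et al. (2020) can be written as
$$T_n=nh^{d/2}\int_{[0,1]^d}\{\mathbf k(\mathbf s)'\hat\varepsilon\}^2w(\mathbf s)\,d\mathbf s,$$
where $\hat\varepsilon$ contains the residuals of the parametric fit. Their parametric residual bootstrap adds $\varepsilon^*$ to the fitted trend and recomputes the fit and the statistic. Write $\operatorname{pv}(\tau)=P^*(T_n^*>T_n)$.

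To isolate the effect of the ordering, the procedure is given the true covariance.

**(B1)** The sites form the grid $\{1/N,\dots,1\}^d$, with $n=N^d$. The errors are centred Gaussian with
$$\Sigma_{ij}=c_0\mathbb I_{\{i=j\}}+c_e\exp(-\ell_n\|\mathbf s_i-\mathbf s_j\|),$$
where $c_0\ge0$, $c_e>0$, $\ell_n\to\infty$ and $\ell_n=O(N)$.

**(B2)** The null family is spanned by $p$ linearly independent Lipschitz functions and contains $m$. All fits are by generalized least squares with $\Sigma$, and $\hat\Sigma=\Sigma$.

**(B3)** The kernel is nonnegative, Lipschitz and compactly supported, with $K(0)>0$. Moreover $h\to0$, $Nh\to\infty$, $0\le w\le1$, and $\int w$ is bounded away from zero.

**Theorem 3.** *Assume (B1)–(B3).*

*(a) For every sequence of nonrandom orderings, $\operatorname{pv}(\tau)$ is asymptotically uniform on $[0,1]$.*

*(b) If $c_0>0$ and $\ell_n=o(N)$, then $\operatorname{pv}(\tau_\uparrow)\to_p0$ and $\operatorname{pv}(\tau_\downarrow)\to_p0$.*

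*(c) If $\ell_n=\vartheta N$ for a fixed $\vartheta>0$, with or without a nugget, then $\min_\tau\operatorname{pv}(\tau)\to_p0$.*

Part (c) concerns the increasing-domain framework in which Meilán-Vila et al. (2020) derived their limit theorem. It holds however weak the correlation is.

The problem is easy to avoid. By (a), it suffices to number the sites by their coordinates before factorizing. Alternatively, $L_\tau$ can be replaced by the symmetric square root of $\hat\Sigma$. This commutes with relabelling, so the bootstrap distribution is exactly independent of the order. The proof of (a) uses only that the factor is a nonrandom square root, and so it covers this version too.

## 4 Discussion

The order of the sites is asymptotically harmless in the setting of Theorem 3 when it is fixed in advance. When it depends on the responses, or on a variable whose nugget is correlated with theirs, it can remove most of the bootstrap variance. The limiting loss does not depend on the spatial model, so a better variogram estimate will not reduce it.

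The results have several limits. The factor $\Lambda_n$ also appears in the nonparametric and bias-corrected algorithms of Meilán-Vila et al. (2020), but (A2) and (A3) have been verified only for parametric variograms. Theorems 1 and 3 cover the exponential model in the plane, whereas Theorem 2 does not, because (A4) can fail there. Whether negative kriging weights permit an ordering worse than sorting remains open. Finally, the three theorems are asymptotic, and the speed of convergence has not been examined by simulation.

## Appendix. Proofs of the results

The letter $c$ denotes positive constants not depending on $n$.

### Preliminaries

Assume (A1)–(A3). We may suppose that $\hat C=C_{\hat\theta}$ always. Integrating the derivative bound in (A2) gives $b_1^{-1}C_0\preceq C_\theta\preceq b_1C_0$, with $b_1=e^{bq}$.

For a set $S$ of sites, let $C_{\theta,S}$ be the corresponding principal submatrix. Put $G_S=I-(I+C_{\theta,S})^{-1}$, and write $G_S^0$ when $\theta=0$. Since inversion reverses the order $\preceq$,
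$$0\preceq G_S\preceq b_1G_S^0,\qquad 0\preceq I-G_S\preceq b_1(I-G_S^0).\tag{3}$$
The inequality $t/(1+t)\le\log(1+t)$ and the Schur complement formulas give
$$\operatorname{tr}G_S^0\le D_n,\qquad x_S'(I-G_S^0)x_S\le x'(I+C_0)^{-1}x.\tag{4}$$

Let $\hat x_i$ be the simple kriging predictor of $x_i$ from $x_{S\setminus\{i\}}$ under the covariance $I+C_\theta$, and let $1+v_i\ge1$ be its error variance. For $i\in S$, block inversion gives
$$1-G_{S,ii}=\frac1{1+v_i},\qquad\{(I-G_S)x_S\}_i=\frac{x_i-\hat x_i}{1+v_i}.\tag{5}$$
If $S\setminus\{i\}$ is the set of predecessors of $i$ and $\theta=\hat\theta$, then
$$(L_\tau^{-1}x)_i=(x_i-\hat x_i)/\sqrt{1+v_i}.\tag{6}$$

Since $\|L_\tau^{-1}x\|^2=x'\hat\Sigma^{-1}x$, adding a smooth vector to the residuals changes $e^\tau$ by $o_p(\sqrt n)$ in norm, uniformly in $\tau$. In the proofs of Theorems 1 and 2 we therefore take $\hat\varepsilon=\eta$. With $S$ the set of all sites, $E\eta'G_S^0\eta\le c_0D_n$. Hence, for all $\tau$ simultaneously,
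$$\|e^\tau\|^2=\|\eta\|^2-\eta'G_S\eta=nc_0+o_p(n).\tag{7}$$

### Proof of Proposition 1

Put $\mathbf t_i=\ell_n\mathbf s_i$, and let $\log\sigma$ and $\log a$ be affine functions of $\theta\in[0,1]^2$ whose range covers the given compact set. The spectral density is proportional to $\sigma a^{2\nu}(a^2+\|\omega\|^2)^{-\nu-d/2}$. The $\theta$-derivatives of its logarithm are bounded uniformly in $\omega$, which gives the derivative bounds in (A2).

Let $V$ be a stationary field with the spectral density at $\theta=0$. Divide $[0,\ell_n]^d$ into $J=O(\ell_n^d)=o(n)$ cubes of diameter at most $\delta$, for fixed $\delta$. Split $V(\mathbf t_i)$ into its value at the centre of the cube and a remainder. This gives $C_0\preceq2R_1+2R_2$, where $R_1$ has rank at most $J$ and trace $cn$, while $\operatorname{tr}R_2\le n\epsilon(\delta)$ with $\epsilon(\delta)\to0$ as $\delta\to0$. Thus
$$D_n\le J\log(1+2cn/J)+2n\epsilon(\delta),$$
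and $D_n=o(n)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $V$, which is a Sobolev space on $\mathbb R^d$. The usual ridge regression identity is
$$x'(I+C_0)^{-1}x=\min_{f\in\mathcal H}\Big\{\sum_i(x_i-f(\mathbf t_i))^2+\|f\|_{\mathcal H}^2\Big\}.$$
Suppose that $x_i=X(\mathbf t_i)$, where $X$ is a field on $[0,\ell_n]^d$ with bounded second moments and a mean-square modulus of continuity, both uniformly in $n$. Take a nonnegative smooth partition of unity formed by lattice translates of one bump with support of diameter $\delta$. Multiply each bump meeting the cube by the value of $X$ at a point of the cube in its support, and let $f$ be the sum.

The expected sum of squares is at most $n\epsilon(\delta)$, again with $\epsilon(\delta)\to0$. The bumps have bounded overlap, so comparison with a Sobolev norm of integer order gives $E\|f\|_{\mathcal H}^2\le c_\delta\ell_n^d=o(n)$. Hence $x$ is smooth.

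This applies to $Y$, to $m$ and to $\varphi(\kappa)$. It applies pathwise to $\hat m$ on the events where its supremum norm and Lipschitz constant are bounded. This proves (A3). ∎

### Proof of Theorem 1

*Step 1: moments of the limit.* Put $g_i=\eta_i-\mu(\zeta_i)$, $U=F(\zeta_1)$, $a(u)=E(\eta_1\mid U=u)$ and $A(u)=\int_0^ua$. Then $U$ is uniform and $\mu(\zeta_1)=A(U)/U$, which is square integrable by Hardy's inequality.

Also $A(1)=0$, and $A(u)^2/u\le\int_0^ua^2\to0$ as $u\to0$. Integrating $(A^2/u)'=2aA/u-A^2/u^2$ gives $E\mu(\zeta_1)^2=2E\{\eta_1\mu(\zeta_1)\}$. Together with Fubini's theorem, this yields
$$Eg_1^2=c_0,\qquad Eg_1=\int_0^1a(u)\log u\,du=\operatorname{Cov}(\eta_1,\log U).\tag{8}$$
Since $\operatorname{Var}(\log U)=1$, the second assertion of the theorem follows from the first and (8).

*Step 2: kriging below a fixed threshold.* Fix $z\in\mathbb R$ and let $S=S(z)=\{j:k_j<z\}$. For $j\in S$, put $\mu_j=\mu(z-\kappa_j)$ and $\xi_j=\eta_j-\mu_j$. Given $\kappa$ and $S$, the $\xi_j$ are independent and centred. Hence $E\|\xi\|^2\le nc_0$ and, for every $M$,
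$$E\,\xi'G_S^0\xi\le E\sum_{j\in S}G^0_{S,jj}\eta_j^2\le MD_n+nE\big(\eta_1^2\mathbb I_{\{\eta_1^2>M\}}\big).$$
So $\xi'G_S^0\xi=o_p(n)$.

For every $\epsilon>0$ there is a bounded Lipschitz $\varphi$ with $\sup_tF(t)\{\mu(t)-\varphi(t)\}^2\le\epsilon$. To see this, note that
$$F(t)\mu(t)^2\le E\big(\eta_1^2\mathbb I_{\{\zeta_1<t\}}\big).$$
Choose $t_0$ with $F(t_0)>0$ for which the right side is small. On $[t_0,\infty)$ the function $\mu$ is continuous and vanishes at infinity, so it has a uniform bounded Lipschitz approximation there. Extend this approximation by a constant to the left of $t_0$.

It follows that $E\sum_{j\in S}\{\mu_j-\varphi(z-\kappa_j)\}^2\le n\epsilon$. By (A3) and (4), $\mu_S'(I-G_S^0)\mu_S=o_p(n)$. Using (3), we conclude that
$$\mathcal R_n:=\sup_\theta\{\xi'G_S\xi+\mu_S'(I-G_S)\mu_S\}=o_p(n).$$

*Step 3: uniformity in $\theta$ at each site.* Put
$$y(\theta)=G_S\eta_S-\mu_S=G_S\xi-(I-G_S)\mu_S,$$
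so that $\|y(\theta)\|^2\le2\mathcal R_n$. Write $C=C_{\theta,S}$. By (A2), each derivative of $C$ of order at most $q$ has the form $C^{1/2}M_\alpha C^{1/2}$, with $\|M_\alpha\|\le b$. For $1\le|\alpha|\le q$, the matrix $\partial^\alpha G_S$ is a sum of boundedly many products
$$\pm(I+C)^{-1}(\partial^{\alpha_1}C)(I+C)^{-1}\cdots(\partial^{\alpha_l}C)(I+C)^{-1}.$$
The matrices $(I+C)^{-1}C^{1/2}$ and $C^{1/2}(I+C)^{-1}C^{1/2}$ are contractions. Therefore
$$\|\partial^\alpha y\|^2\le c\|C^{1/2}(I+C)^{-1}\eta_S\|^2=c\,\eta_S'G_S(I-G_S)\eta_S\le2c\mathcal R_n.$$
Apply to each coordinate the inequality $\sup f^2\le2^q\sum_{\alpha\in\{0,1\}^q}\int(\partial^\alpha f)^2$, valid on $[0,1]^q$. Together with (3) and (4), this gives
$$\sum_{i\in S}\sup_\theta y_i^2=o_p(n),\qquad\sum_{i\in S}\sup_\theta G_{S,ii}\le b_1D_n=o(n).\tag{9}$$

For every site $i$, whether or not it belongs to $S(z)$, compute $\hat\eta_i$ and $v_i$ from $S(z)\setminus\{i\}$ and define
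$$\Delta_i(z)=\min\Big\{1,\ \sup_\theta\big(|\hat\eta_i-\mu(z-\kappa_i)|+v_i\big)\Big\}.$$
For $i\in S$, (5) gives
$$\hat\eta_i-\mu_i=\frac{y_i-G_{S,ii}\xi_i}{1-G_{S,ii}},\qquad v_i=\frac{G_{S,ii}}{1-G_{S,ii}}.$$
By (9) and $\|\xi\|^2=O_p(n)$, for each $\epsilon>0$ only $o_p(n)$ sites of $S$ have $\Delta_i(z)>\epsilon$. Since $\Delta_i\le1$,
$$r_n(z):=\frac1nE\sum_{i\in S(z)}\Delta_i(z)\to0\quad\text{for every }z.\tag{10}$$

*Step 4: the threshold of each site.* The random function $\Delta_i(\cdot)$ does not involve $(\eta_i,\zeta_i)$. Integrating out this pair gives
$$E\Delta_i(k_i)=\int E\{F'(z-\kappa_i)\Delta_i(z)\}\,dz,\qquad r_n(z)=\frac1n\sum_iE\{F(z-\kappa_i)\Delta_i(z)\}.$$
Consequently, for every $M$,
$$\frac1n\sum_iE\Delta_i(k_i)\le\frac1n\sum_iP(|k_i|>M)+P\{F'(\zeta_1)>MF(\zeta_1)\}+M\int_{-M}^Mr_n(z)\,dz.$$
The last term tends to zero by (10) and dominated convergence. By (A1), the other two tend to zero as $M\to\infty$, uniformly in $n$. Thus the left side tends to zero.

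*Step 5: convergence in mean square.* The predecessors of $i$ are the sites in $S(k_i)$. By (6), whenever $\Delta_i(k_i)<1$,
$$|e_i^\tau-g_i|\le(1+|g_i|)\Delta_i(k_i).$$
Hence there are $\epsilon_n\to0$ such that $\mathcal B=\{i:|e_i^\tau-g_i|>\epsilon_n\}$ has $o_p(n)$ elements. The $g_i^2$ are i.i.d. and integrable, so $\sum_{\mathcal B}g_i^2=o_p(n)$. By (8), it follows that $\sum_{i\notin\mathcal B}(e_i^\tau)^2=nc_0+o_p(n)$. Comparison with (7) gives $\sum_{\mathcal B}(e_i^\tau)^2=o_p(n)$. Therefore $\|e^\tau-g\|^2=o_p(n)$. ∎

### Proof of Proposition 2

Let $Q=\hat C^{-1}$, and let $E_k$ be the diagonal projection on the first $k$ coordinates. The matrix $Q+E_k$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Let $f_k$ be the $k$th column of this inverse.

By the Woodbury identity, the leading $k\times k$ block of $(Q+E_k)^{-1}$ is $\hat C_{[k]}(I+\hat C_{[k]})^{-1}$. Put $U_k=\sum_{l\ge k}f_l$ and $U_{n+1}=0$. The vectors $U_k$ decrease coordinatewise in $k$, and $u_j=U_j(j)\ge0$.

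We use the Stein equation of the exponential law (see Peköz and Röllin, 2011). Let $X$ be standard exponential and put
$$\Psi(u)=E\varphi(u+X)-E\varphi(X),\qquad\psi(u)=\Psi'(u)=E\varphi'(u+X).$$
The function $\psi$ is continuously differentiable, nonnegative, nondecreasing and concave. Integration by parts gives $\Psi(u)-\psi(u)=\varphi(u)-E\varphi(X)$. It therefore suffices to show that $\sum_j\Psi(u_j)\le\sum_j\psi(u_j)$.

Since $(Q+E_k)f_k$ is the $k$th unit vector, applying $\psi$ coordinatewise gives
$$\sum_k\psi(u_k)=\sum_k\psi(U_k)'E_kf_k+\sum_k\psi(U_k)'Qf_k.\tag{11}$$
As $\psi$ is nondecreasing and $\Psi(0)=0$, the first sum on the right satisfies
$$\sum_j\sum_{k\ge j}\psi(U_k(j))\{U_k(j)-U_{k+1}(j)\}\ge\sum_j\Psi(u_j).$$

It remains to show that the second sum in (11) is nonnegative. For any vectors $x$ and $y$,
$$x'Qy=\sum_{i<j}(-Q_{ij})(x_i-x_j)(y_i-y_j)+\sum_i(Q\mathbf 1)_ix_iy_i.$$
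By (A4), all the coefficients are nonnegative. The terms of the last sum are nonnegative for $x=\psi(U_k)$ and $y=f_k$. For a fixed pair $i<j$, put
$$\delta_k=U_k(i)-U_k(j),\qquad\gamma_k=\int_0^1\psi'\big(tU_k(i)+(1-t)U_k(j)\big)\,dt,\qquad\gamma_0=0.$$
Because $\psi'$ is nonnegative and nonincreasing and $U_k$ decreases, $\gamma_k$ is nondecreasing in $k$. The contribution of the pair is $-Q_{ij}$ times
$$\sum_{k=1}^n\gamma_k\delta_k(\delta_k-\delta_{k+1})\ge\frac12\sum_{k=1}^n\gamma_k(\delta_k^2-\delta_{k+1}^2)=\frac12\sum_{k=1}^n(\gamma_k-\gamma_{k-1})\delta_k^2\ge0.\qquad∎$$

### Proof of Theorem 2

All error terms below are uniform in $\tau$. Number the sites according to $\tau$. Put $a_k=(1+v_k)^{-1/2}$, where $1+v_k$ is the kriging variance of site $k$ given its predecessors. By (2), (5) and (6), for every vector $x$,
$$a'L_\tau^{-1}x=\sum_jx_j(1-u_j).\tag{12}$$
Moreover,
$$\|a-\mathbf 1\|^2\le-\sum_k\log a_k=\tfrac12\log\det\hat\Sigma\le b_1D_n/2=o(n).$$
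The constant vector is smooth by (A3). Taking $x=\mathbf 1$ and then $x=\eta$ in (12), and using (7), we obtain
$$\frac1n\sum_ju_j=1+o_p(1),\qquad\frac1n\sum_je_j^\tau=-\frac1n\sum_j\eta_ju_j+o_p(1).\tag{13}$$

Let $\xi=\eta$ or $\xi=-\eta$, and let $\bar F$ be the survival function of $\xi_1$. A log-concave density has a log-concave survival function. Hence $-\log\bar F$ is convex and increasing on the interior of the support, and its inverse $\chi$ is concave and increasing on $(0,\infty)$. We have $\xi_j=\chi(X_j)$, where the $X_j=-\log\bar F(\xi_j)$ are, in the original labelling, i.i.d. standard exponential.

For $0<\epsilon<1$, put $\chi_\epsilon(x)=\chi(x+\epsilon)$ and $\varphi(u)=\int_0^u\chi_\epsilon$. Proposition 2, applied to $\varphi(u)-\chi_\epsilon(0)u$, and the first part of (13) give
$$\frac1n\sum_j\varphi(u_j)\le E\varphi(X)+o_p(1).$$
By convexity of $\varphi$,
$$\chi_\epsilon(X_j)u_j\le\varphi(u_j)-\varphi(X_j)+X_j\chi_\epsilon(X_j).$$
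The averages of the last two terms do not depend on $\tau$. They obey the law of large numbers, since $\chi_\epsilon$ grows at most linearly. Hence
$$\frac1n\sum_j\chi_\epsilon(X_j)u_j\le E\{X\chi_\epsilon(X)\}+o_p(1).$$

Proposition 2 also gives $n^{-1}\sum_ju_j^2\le2$. Since $\chi\le\chi_\epsilon\le\chi(\cdot+1)$, dominated convergence shows that $\chi_\epsilon(X)\to\chi(X)$ in $L^2$ as $\epsilon\to0$. The Cauchy–Schwarz inequality now yields
$$\max_\tau\frac1n\sum_j\xi_ju_j\le E\{X\chi(X)\}+o_p(1).$$

For the key with $\zeta=-\xi$, we have $\log F(\zeta_j)=-X_j$. The constant on the right is therefore $|\operatorname{Cov}\{\eta_1,\log F(\zeta_1)\}|$. The two choices of $\xi$ correspond to $\tau_\downarrow$ and $\tau_\uparrow$. By (7), (13) and Theorem 1,
$$\min_\tau\Lambda_n(\tau)\ge\min\{\Lambda_n(\tau_\uparrow),\Lambda_n(\tau_\downarrow)\}-o_p(1).$$
The reverse inequality is trivial. ∎

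### Proof of Theorem 3

*The quadratic form.* Drop the common factor $h^{d/2}$ from $T_n$ and $T_n^*$. Let $LL'=\Sigma$ and $z=L^{-1}\varepsilon$. Generalized least squares gives $e=L^{-1}\hat\varepsilon=\Pi z$, where $\Pi$ is an orthogonal projection of rank $n-p$ for large $n$. Thus
$$T_n=z'Bz,\qquad T_n^*=e^{*\prime}Be^*,\qquad B=\Pi L'WL\Pi,\qquad W=n\int\mathbf k\mathbf k'w.$$
Two choices of $L$ differ by an orthogonal matrix. Hence neither the eigenvalues of $B$ nor $\|e-z\|^2\sim\chi_p^2$ depend on the ordering. Put $t_n=\operatorname{tr}B$. With $\|\cdot\|_F$ the Frobenius norm, we claim that
$$\|B\|=o(t_n),\qquad t_n=o(\sqrt n\,\|B\|_F).\tag{14}$$

The entries of $\mathbf k(\mathbf s)$ are nonnegative, sum to one, are at most $c/(nh^d)$, and vanish at sites farther than $ch$ from $\mathbf s$. Bounding operator norms by row sums gives $\|W\|\le c$ and $\|\Sigma\|\le cn\ell_n^{-d}$.

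Put $\beta_n=\min\{1,(h\ell_n)^{-d}\}$. The support of $\mathbf k(\mathbf s)$ is covered by at most $c/\beta_n$ disjoint cubes of side $1/\ell_n$. Within each cube the covariances are bounded below, and all other covariances are positive. The Cauchy–Schwarz inequality gives $\mathbf k'\Sigma\mathbf k\ge c\beta_n$, so $\operatorname{tr}(W\Sigma)\ge cn\beta_n$.

Since $\beta_n\ell_n^d\to\infty$, we have $\|B\|\le\|W\|\|\Sigma\|=o(n\beta_n)$, and
$$t_n\ge\operatorname{tr}(W\Sigma)-p\|W\|\|\Sigma\|\ge cn\beta_n.$$
This proves the first part of (14).

If $\|\mathbf s-\mathbf s'\|\le\delta h$ with $\delta\le1$, the vector $x=\mathbf k(\mathbf s)-\mathbf k(\mathbf s')$ has $O(nh^d)$ nonzero entries, each of size $O(\delta/(nh^d))$. Therefore
$$x'\Sigma x\le\min\{c\|x\|_1^2,\ \|\Sigma\|\|x\|^2\}\le c\delta^2\beta_n.$$
Let $P_0$ project on the span of the vectors $\Pi L'\mathbf k(\mathbf s')$, with $\mathbf s'$ in a $\delta h$-net of $J=O(h^{-d})=o(n)$ points. For a small fixed $\delta$,
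$$\operatorname{tr}\{(I-P_0)B\}\le c\delta^2n\beta_n\le t_n/2.$$
Hence $t_n/2\le\operatorname{tr}(P_0B)\le\sqrt J\|B\|_F$, which completes (14).

In particular $\|B\|_F^2\le\|B\|t_n=o(t_n^2)$, so $T_n/t_n\to_p1$. Below, $s_n^2$ denotes the empirical variance of the entries of $e$.

*Part (a).* Here $z$ is standard normal and $\|e-z\|=O_p(1)$. Thus $s_n^2=1+O_p(n^{-1/2})$, and the conditional law of $x_i=e_i^*/s_n$ converges in probability to $N(0,1)$ in the Wasserstein distance of order four. As in Bickel and Freedman (1981), couple the $x_i$ with standard normals $y_i$, independently across $i$, so that $E^*(x_1-y_1)^4\to_p0$.

The difference $x'Bx-y'By$ has conditional mean zero. Its diagonal terms, and its terms for distinct unordered pairs of indices, are uncorrelated. Its conditional variance is therefore $o_p(\|B\|_F^2)$. By (14),
$$T_n^*=s_n^2\,x'Bx=y'By+o_p(\|B\|_F).$$

Carbery and Wright (2001) proved that a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $P\{|f|\le\epsilon(Ef^2)^{1/2}\}\le c\sqrt\epsilon$, with an absolute constant. Applied to $y'By-t$, this gives
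$$\sup_tP(|y'By-t|\le\epsilon\|B\|_F)\le c\sqrt\epsilon.$$
Since $y'By$ has the law of $T_n$, the Kolmogorov distance between this continuous law and the conditional law of $T_n^*$ tends to zero in probability. This proves (a).

*A criterion for rejection.* Suppose that, for a possibly random ordering and every $\epsilon>0$,
$$\lim_{M\to\infty}\limsup_nP\Big(\frac1n\sum_ie_i^2\mathbb I_{\{|e_i|>M\}}>\epsilon\Big)=0.\tag{15}$$
This property is preserved by perturbations of $e$ of norm $o_p(\sqrt n)$. Write $e^*=x+y$, where $x$ and $y$ come from truncating each resampled entry at $M$ and centring the two parts. Then
$$\operatorname{Var}^*(x'Bx)\le cM^4\|B\|_F^2=o(t_n^2),\qquad E^*y'By\le\frac{t_n}n\sum_ie_i^2\mathbb I_{\{|e_i|>M\}}.$$
Also $E^*x'Bx=t_nE^*x_1^2$. Apply the triangle inequality to $\|B^{1/2}(x+y)\|$, and let first $n$ and then $M$ tend to infinity. This gives $T_n^*/t_n=s_n^2+o_p(1)$. Consequently, if (15) holds and $s_n^2\le1-c+o_p(1)$, the $p$-value tends to zero in probability.

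*Part (b).* Proposition 1, with $\hat m=m$, shows that Theorem 1 applies to the whitened true errors. These differ from the whitened residuals by $O_p(1)$ in norm. After division by $\sqrt{c_0}$, Theorem 1 gives (15) and $s_n^2\to_p1-(\int\phi^2/\Phi)^2<1$, for both sorted orders.

*Part (c).* Identify the grid with a subset of $\mathbb Z^d$, on which the covariance does not depend on $n$. For a fixed integer $R\geq 2$, take the $J\sim nR^{-d}$ pairs $\{\mathbf x,\mathbf x+(1,0,\dots,0)\}$ in the grid with $\mathbf x\in R\mathbb Z^d$. List these first, pair by pair, and then the remaining sites. For this nonrandom order, $z$ is standard normal.

Let $\Gamma$ be the covariance matrix of one pair and $r\in(0,1)$ its correlation. The covariance matrix of the first $2J$ sites differs from $I_J\otimes\Gamma$ by at most $\epsilon(R)$ in operator norm, where $\epsilon(R)\to0$ as $R\to\infty$. Schur complements are monotone, so the conditional covariance of pair $j$ given the earlier pairs lies between $\Gamma-\epsilon(R)I$ and $\Gamma+\epsilon(R)I$. Fix $R$ so large that all the conditional correlations satisfy $r_j\ge r/2$.

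Put $\varsigma_j=(1-r_j^2)^{1/2}$. Exchanging the two sites of pair $j$ replaces $(z_{2j-1},z_{2j})$ by
$$(r_jz_{2j-1}+\varsigma_jz_{2j},\ \ \varsigma_jz_{2j-1}-r_jz_{2j}).$$
No other entry changes, because no other site has a new set of predecessors. The resulting changes in $\sum_iz_i$ are independent centred normal variables, with variances $4(1-\varsigma_j)\in[r^2/2,4]$.

Make exactly those exchanges that increase the sum. By the law of large numbers, the mean of the new entries is at least $c+o_p(1)$. Each exchange preserves the sum of squares of its pair. Hence (15) holds and $s_n^2\le1-c^2+o_p(1)$. Both statements survive the $O_p(1)$ change from errors to residuals, and the criterion applies. ∎
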